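# Energy-Efficient Data Transmission with Nested Non-FIFO Packets over an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum energy needed to deliver packets with individual arrival instants and deadlines from one source to one destination over a known network of reliable point-to-point links. Links have delays and convex power functions, and relays may code. We first show that, for any integer link rates, one linear code turns the network into parallel pipes that attain the maximum flow of every time window simultaneously. The source then only has to split and reorder its packets. If the packet windows are laminar, meaning that any two overlapping windows are nested, this strategy achieves the cut-set bound on every network. The minimum energy over all codes is then the value of an explicit convex program, while routing can need almost $n$ times as much for $n$ packets. Laminarity cannot be dropped: for two overlapping packets in strict First-In-First-Out (FIFO) order, the cut-set bound fails and exact zero-error feasibility is undecidable. For arbitrary packets on a time-invariant network with constant link rates, an online version of the strategy matches every offline code when given $1+\epsilon$ times the rates and $O(1/\epsilon)$ times the lifetimes.

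## I. Introduction

Transmit power is a convex function of rate, so a transmitter saves energy by sending as slowly as its deadlines allow. On one link, the optimal schedule is known for a common deadline [1] and for FIFO packets [2]. Zhou and Liu [3] considered a *non-FIFO packet*, which arrives after its predecessor but is due before it. They showed that it is optimal to split the predecessor and send the urgent packet between the two parts. Arbitrary deadlines on one link are handled in [4], and in the equivalent speed-scaling model in [5].

Over a network, splitting and forwarding is no longer enough. For a stream with a common delay bound $D$, Wang and Chen [6] showed that coding can nearly double the throughput of routing. Chekuri et al. [7] determined the capacity within a factor $8\log(D+1)$. Chen, Tian and Wang [8] gave a rank-difference formula that must still be optimized over the coding coefficients, and Meng, Chen and Markopoulou [9] identified networks in which routing is optimal. If all packets arrive together, Gale's earliest-arrival flows [10] are optimal without coding.

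To our knowledge, no exact solution on general networks was known when arrivals and deadlines both differ and coding is needed. One might expect non-FIFO packets to make this problem harder. We show that nested non-FIFO packets are the solvable case, and that the difficulty comes from FIFO pairs.

More specifically, we prove the following.

1. Every network can be converted, causally and without knowledge of the traffic, into parallel pipes that lose nothing in any time window (Theorem 1).
2. For laminar windows, the cut-set bound is the capacity region, and a convex program gives the minimum energy (Theorem 2).
3. With one overlapping FIFO pair, exact zero-error feasibility is undecidable (Theorem 3).
4. On time-invariant networks, arbitrary packets can be served nearly optimally if their lifetimes are stretched by a constant. This holds offline for energy under power laws $r^p$ with $p>1$ (Theorem 4), and online for constant link rates (Theorem 5).

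The strategy combines three known tools: generic linear network codes [11], the Bruhat or rank-profile decomposition of a matrix [12], and Glover's matching rule [14]. A related connection between generic time-invariant linear systems and disjoint paths appears in control theory [13]. Our contribution is to show that this combination attains all window cuts at once, and to determine the windows for which that suffices. The reduction in Theorem 3 is in the style of the two-unicast reductions [16], [17]. The example in Section VI adapts the grid of [18].

## II. System Model

### A. Data Flow Model

Packets $P_1,\dots,P_n$ arrive at a source $S$ and are wanted by a destination $D$. Packet $P_j$ has size $B_j\ge0$, arrival instant $a_j$ and deadline $d_j>a_j$. Its *window* is $[a_j,d_j]$ and its *lifetime* is $\ell_j=d_j-a_j$. The contents of the packets are independent and uniform. We write $B[a,d]$ for the total size of the packets whose windows lie in $[a,d]$.

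**Definition 1.** Two windows *cross* if $a_i<a_j<d_i<d_j$. A set of packets is *laminar* if no two of its windows cross.

In a laminar set, any two windows are nested or have disjoint interiors. The non-FIFO packet of [3] and its predecessor form a nested pair.

### B. Transmission Model

A network consists of finitely many nodes and a finite set $E$ of *transmissions*. A transmission $e$ leaves one node at a given instant and reaches another at a strictly later instant. It carries $r_e$ bits without error and costs energy $f_e(r_e)$, where $f_e$ is convex and nondecreasing with $f_e(0)=0$. As in [1]–[3], channel coding is absorbed into $f_e$; an example is $f_e(r)=\sigma_e^2(2^{2r}-1)$. Nodes have unlimited memory, and cycles and feedback links are allowed.

A network is *time-invariant* if all instants are integers and it is made of links, each with a fixed delay and power function, that offer one transmission at every instant of the horizon.

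In a *code*, each transmission is an arbitrary function of what its sender knows at the departure instant. The source learns $P_j$ at $a_j$. The destination must decode $P_j$ from what it has received by $d_j$. In *routing*, the packets are only split, reordered and forwarded.

### C. Problem Formulation

**Definition 2.** A rate vector $r=(r_e)$ is *feasible* if, for every $\epsilon>0$, there are a block length $b\ge1/\epsilon$ and a code with error probability at most $\epsilon$ in which $P_j$ has $\lfloor bB_j\rfloor$ bits and $e$ carries at most $b(r_e+\epsilon)$ bits. For integer sizes and rates, $r$ is *exactly feasible* if there is a zero-error code, over some alphabet of size at least 2, in which $P_j$ has $B_j$ symbols and $e$ carries $r_e$ symbols.

The minimum energy is

$$E^*=\inf\Big\{\sum_e f_e(r_e):\ r\text{ is feasible}\Big\}.\tag{1}$$

The *time-expanded graph* has a vertex $(v,t)$ for every node $v$ and every relevant instant $t$. Each transmission is an arc of capacity $r_e$. Storage arcs of infinite capacity join consecutive copies of each node. Let $\rho_r(a,d)$ be the maximum flow from $(S,a)$ to $(D,d)$, with $\rho_r(a,d)=0$ for $d\le a$. The *cut-set bound* is

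$$B[a,d]\le\rho_r(a,d)\qquad\text{for all }a<d.\tag{2}$$

## III. The Proposed Offline Strategy

### A. The Optimal Strategy on a Single Link

On one link with a fixed delay, $\rho_r(a,d)$ is the sum of the rates of the transmissions inside $[a,d]$. Condition (2) is then sufficient, and sending the most urgent data first meets all deadlines [5]. Our aim is to make a network look like a collection of direct transmissions.

**Definition 3.** A *pipe* $(\alpha,\delta)$ accepts one symbol at $S$ at instant $\alpha$ and reproduces it at $D$ at instant $\delta$, whatever the other pipes carry. It *fits* $P_j$ if $a_j\le\alpha$ and $\delta\le d_j$.

### B. The Proposed Strategy on a Network

Let the rates be integers, and regard transmission $e$ as $r_e$ unit transmissions. Put $U=\sum_e r_e$ and fix a field $\mathbb F_q$ with $q>U^4$.

We discard all transmissions into $S$ or out of $D$. This does not change $\rho_r$, since a path can wait at $S$ until its last visit there and stay at $D$ after its first visit.

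Let $x_1,x_2,\dots$ be the symbols leaving $S$, at instants $\alpha_1\le\alpha_2\le\cdots$. Let $y_1,y_2,\dots$ be the symbols reaching $D$, at instants $\delta_1\le\delta_2\le\cdots$. If the relays are linear, then $y=Hx$ for some matrix $H$. Denote by $H[a,d]$ the submatrix formed by the columns $i$ with $\alpha_i\ge a$ and the rows $k$ with $\delta_k\le d$.

**Algorithm 1: Building the pipes**

1. Let every relay send random linear combinations of the symbols it has received. Redraw the coefficients until $\operatorname{rank}H[a,d]=\rho_r(a,d)$ for all $a,d$.
2. Find invertible lower triangular matrices $L$ and $R$ such that $\Pi=LHR$ is a 0–1 matrix with at most one 1 in each row and each column.
3. The source sends $x=Ru$ and the destination computes $Ly=\Pi u$. For each entry $\Pi_{ki}=1$, declare a pipe $(\alpha_i,\delta_k)$ with input $u_i$. Set the other entries of $u$ to zero.

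**Algorithm 2: Split and reorder**

1. Split the packets into symbols, and take the pipes in order of entry instant.
2. Among the unsent symbols that the current pipe fits, give it one with the earliest deadline. If there is none, leave the pipe empty.

To select the rates, we solve the convex program

$$\begin{aligned}\min_{r\ge0,\ \phi^1,\dots,\phi^n}\ \ &\sum_e f_e(r_e)\\ \text{s.t.}\ \ &\phi^j\text{ is a flow of value }B[a_j,d_j]\text{ from }(S,a_j)\text{ to }(D,d_j),\\ &\phi^j_e\le r_e\quad\text{for all }j\text{ and }e.\end{aligned}\tag{3}$$

The $n$ flows do not compete: a transmission pays for the largest of them, not for their sum. Minimum-cost coded multicast has the same feature [15], although here the flows represent different data. Appendix E explains how to round a real solution to integers.

### C. Visualization of the Proposed Strategy

Suppose $H=(h_{ki})$ is a generic $2\times2$ matrix. The source sends $x_1=u_1$ and later $x_2=u_2-(h_{11}/h_{12})u_1$. The first symbol to arrive is $y_1=h_{12}u_2$. When the second arrives, the destination computes

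$$y_2-(h_{22}/h_{12})\,y_1=(h_{21}-h_{11}h_{22}/h_{12})\,u_1.$$

Thus the symbol that entered last leaves first. The source, which already knows the outer packet, cancels its effect on the inner one. The destination, which has already decoded the inner packet, cancels its effect on the outer one.

In general, draw each pipe as a point $(\alpha,\delta)$ in the plane. A packet can use the points of one quadrant, and $\rho_r$ will count the points in each quadrant. Nested windows give nested quadrants, so these counts are all that matters. Crossing windows give a staircase, which may contain too few points.

## IV. The Optimality of the Proposed Strategy

### A. Laminar Windows

We divide the argument into four lemmas. The first is the standard converse.

**Lemma 1.** *Every feasible or exactly feasible rate vector satisfies (2).*

*Proof:* See Appendix A. □

The next two lemmas show that Algorithm 1 can be carried out.

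**Lemma 2.** *For uniformly random relay coefficients, with probability at least $1-U^4/q$ we have $\operatorname{rank}H[a,d]=\rho_r(a,d)$ for all $a,d$.*

*Proof:* See Appendix B. □

**Lemma 3.** *The matrices $L$ and $R$ of Step 2 exist for every $H$. Moreover, $\operatorname{rank}\Pi[a,d]=\operatorname{rank}H[a,d]$ for all $a,d$.*

*Proof:* See Appendix C. □

**Theorem 1.** *For every network and all integer rates $r$, Algorithm 1 gives a zero-error code that does not depend on the packets. It provides a set of pipes of which exactly $\rho_r(a,d)$ lie in $[a,d]$, for all $a,d$ simultaneously.*

*Proof:* Since $R$ is lower triangular, $x_i$ depends only on $u_1,\dots,u_i$, which are available at $\alpha_i$. Since $L$ is lower triangular, $(Ly)_k$ can be computed at $\delta_k$. If $\Pi_{ki}=1$, then $(Ly)_k=u_i$, so $(\alpha_i,\delta_k)$ is a pipe.

The number of pipes in $[a,d]$ is the number of ones in $\Pi[a,d]$, which is its rank. By Lemmas 2 and 3, this equals $\rho_r(a,d)$. □

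In particular, every pipe has $\alpha<\delta$. For a set $J$ of packets, let $B(J)$ be its total size, and let $N(J)$ be the number of pipes that fit at least one of its members.

**Lemma 4.** *If the sizes are integers and $B(J)\le N(J)$ for every $J$, then Algorithm 2 delivers all packets on time.*

*Proof:* See Appendix D. □

**Theorem 2.** *Let the packets be laminar and the network arbitrary. A rate vector $r$ is feasible if and only if*

$$B[a_j,d_j]\le\rho_r(a_j,d_j),\qquad j=1,\dots,n.\tag{4}$$

*For integer sizes and rates, (4) is also equivalent to exact feasibility, and Algorithms 1 and 2 achieve it. The minimum energy $E^*$ equals the value of (3).*

*Proof:* Necessity is Lemma 1. For sufficiency, first let the sizes and rates be integers. Fix a set $J$, and let $W_1,\dots,W_s$ be its distinct maximal windows. By laminarity they have disjoint interiors, so no pipe lies in two of them. Theorem 1 and (4) give

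$$N(J)=\sum_{i=1}^s\rho_r(W_i)\ \ge\ \sum_{i=1}^s B[W_i]\ \ge\ B(J).$$

Lemma 4 now gives a zero-error code. Real sizes and rates are treated by rounding in Appendix E. Finally, (4) holds exactly when the flows in (3) exist. □

### B. Crossing Windows

No other pattern of windows admits such a solution.

**Theorem 3.** *Fix two crossing windows with rational endpoints $a_1<a_2<d_1<d_2$.*

*(a) There are a network, sizes and rates that satisfy (2) but are not feasible.*

*(b) No algorithm can decide, given a network with unit rates and an integer size $B_1=B_2$, whether the rates are exactly feasible.*

*Proof:* See Appendix F. □

Theorems 2 and 3 give a dichotomy for any fixed list of windows with rational endpoints, when the network, rates and nonnegative sizes are the input. If the list is laminar, exact feasibility is decided by $n$ maximum-flow computations. Otherwise it is undecidable.

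On a time-invariant network, we can remove crossings by relaxing the deadlines. Define the *level* $\lambda_j$ of $P_j$ as the power of two with $\ell_j\le\lambda_j<2\ell_j$. Replace the window of $P_j$ by the first interval of the form $[4\lambda_ji,\,4\lambda_j(i+1)]$, $i\in\mathbb Z$, that starts at or after $a_j$. The new windows are dyadic intervals, so they are laminar.

**Theorem 4.** *Let the network be time-invariant, with power function $c_e r^p$ on link $e$ for some $p>1$, and let the packets be arbitrary. Applied to the new windows, the proposed strategy delivers each $P_j$ by $a_j+16\ell_j$. Its energy is at most*

$$\Big(\frac{6p}{p-1}\Big)^pE^*,$$

*where $E^*$ is the minimum over all codes for the original deadlines.*

*Proof:* See Appendix G. □

## V. Online Scheduler

Algorithm 1 does not use the packets, and Algorithm 2 uses only those that have already arrived. For given link rates, the strategy is therefore online. The destination can learn the assignment from a header in each pipe symbol, whose share of the symbol vanishes as $q$ grows.

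**Theorem 5.** *Let the rates $r$ and the packet sizes be integers.*

*(a) On any network, the online strategy delivers every laminar packet set for which $r$ is feasible.*

*(b) Let the network be time-invariant, let each link have a constant rate, and let $m\ge1$ be an integer. Take any packet set, laminar or not, for which $r/(1+2/m)$ is feasible. With the deadlines relaxed to $a_j+(4m+2)\ell_j$, and a horizon that contains them, the online strategy at rates $r$ delivers all packets.*

*Proof:* Part (a) is contained in Theorem 2.

For (b), $\rho_r(a,d)$ depends only on $d-a$. By Theorem 1, the number of pipes $(t,t+k)$ is

$$\pi_k=\rho_r(t,t+k)-\rho_r(t+1,t+k)-\rho_r(t,t+k-1)+\rho_r(t+1,t+k-1),$$

which does not depend on $t$ within the horizon. Fix a set $J$ of packets. By Lemma 4, it suffices to show that $B(J)\le N(J)$, where $N$ refers to the relaxed deadlines.

*Grouping.* We divide $J$ into groups from left to right. Let $x_g$ be the earliest arrival instant of an ungrouped packet. Among the packets of $J$ arriving at $x_g$, choose as *leader* one of highest level, and call that level $\lambda_g$. Let $y_g$ be the smaller of $x_g+m\lambda_g$ and the next arrival instant of a packet of $J$ with level above $\lambda_g$. Group $g$ consists of the packets of $J$ arriving in $[x_g,y_g)$.

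Put $z_g=y_g-x_g$, and call the group *full* if $z_g=m\lambda_g$. The ranges $[x_g,y_g)$ are disjoint. A group that is not full is followed by a group of at least twice its level.

*Demand.* The original windows of group $g$ lie in $[x_g,\,y_g-1+\lambda_g]$. This interval contains $\pi_k\max(z_g+\lambda_g-k,0)$ pipes of delay $k$. Let $G_k$ be the set of groups with $k\le(m+1)\lambda_g$; the other groups contribute no pipes of delay $k$. Lemma 1 gives

$$\Big(1+\frac2m\Big)B(J)\le\sum_k\pi_k\sum_{g\in G_k}(z_g+\lambda_g).\tag{5}$$

If a group in $G_k$ is not full, its successor is also in $G_k$. Hence $G_k$ splits into runs in which the levels at least double and the last group is full. Summing a geometric series in each run,

$$\sum_{g\in G_k}\lambda_g\le2\sum_{g\in G_k\text{ full}}\lambda_g\le\frac2m\sum_{g\in G_k}z_g.\tag{6}$$

*Supply.* Let $g\in G_k$. A pipe of delay $k$ that enters during $[x_g,y_g)$ exits by $x_g+(2m+1)\lambda_g$. The leader's lifetime exceeds $\lambda_g/2$, so this pipe fits its relaxed window. As the ranges are disjoint,

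$$N(J)\ge\sum_k\pi_k\sum_{g\in G_k}z_g.\tag{7}$$

Combining (5), (6) and (7) gives $B(J)\le N(J)$. □

The constants in (b) do not depend on the network, the number of packets or the spread of the lifetimes.

## VI. Comparison with Routing

Routing cannot replace the code in Theorem 2. We show this for linear power functions, which are the wideband limit of Shannon's formula. Each link then has a *price* per bit.

**Proposition 1.** *For every $n$ and $\epsilon>0$, there are $n$ nested packets and a time-invariant network with linear power functions on which routing needs energy at least $(n-\epsilon)E^*$, with $E^*>0$.*

*Proof:* Take a large integer $K$. Consider the grid of cells $x\in\prod_{i=1}^n\{1,\dots,K^i\}$, and let $V$ be the number of cells. Put $|x|=\sum_i x_i$, $c_i=2^{n-i}$ and $Z=1+2\sum_iK^i$. The links are as follows.

- Each cell is a link of delay 1 and price 1.
- Free links of delay 1 join the end of cell $x$ to the start of each cell obtained by increasing one coordinate by 1.
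- A link of *type* $i$ joins $S$ to each cell with $x_i=1$. Its delay is $c_i+2|x|$.
- A link of type $i$ joins each cell with $x_i=K^i$ to $D$. Its delay is $c_i+Z-2|x|-1$.

Links of type $i$ have price $K^{i-1}$. Give $P_i$ the window $[-c_i,\,Z+c_i]$. Choose $B_n=V/K^n$ and $B_i=V/K^i-V/K^{i+1}$ for $i<n$, so that $B[a_i,d_i]=V/K^i$.

A path that enters by type $h$ and leaves by type $h'$ has delay $Z+c_h+c_{h'}$. Packet $P_i$ can use it only if $h,h'\ge i$. If $h=h'=i$, the path crosses at least $K^i$ cells. Otherwise it uses a link of price at least $K^i$. Routing therefore costs at least $\sum_iB_iK^i\ge nV(1-1/K)$.

In (3), let $\phi^i$ send one unit along each of the $V/K^i$ grid lines in direction $i$. All $n$ flows enter cell $x$ at the same instant $2|x|$, so each cell is paid for once. By Theorem 2, $E^*\le V(1+2n/K)$. Also $E^*>0$, since every path has positive price. The ratio of the two bounds tends to $n$ as $K\to\infty$. □

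For $n=2$, one packet and one non-FIFO packet already make routing lose a factor arbitrarily close to 2.

## VII. Conclusion

Splitting and reordering at the source is optimal for laminar packets on every network of reliable links, once a fixed linear code has turned the network into pipes. The resulting minimum energy is given by a convex program. A single crossing pair makes exact zero-error feasibility undecidable, but on time-invariant networks a constant stretch of the lifetimes restores near-optimality in the settings of Theorems 4 and 5.

Several questions remain. Theorem 3(b) does not rule out approximating $E^*$ for crossing windows. Theorem 4 does not cover linear or Shannon power functions. The precoder must also know $H$, so links with unpredictable losses need a different method.

## Appendix A: Proof of Lemma 1

Let $X$ be the source side of a minimum cut between $(S,a)$ and $(D,d)$. No storage arc leaves $X$, so $(S,t)\in X$ for all $t\ge a$. Let $J$ be the set of packets with windows in $[a,d]$, and fix the contents of all other packets.

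We claim that, for $(v,t)\notin X$, what $v$ knows at $t$ is determined by the transmissions in the cut. We use induction on $t$. The previous copy of $v$ is outside $X$. No packet of $J$ arrives at $(v,t)$. Each transmission reaching $(v,t)$ is either in the cut or comes from an earlier vertex outside $X$. This proves the claim.

Thus the decoded values of $J$ are a function of the cut transmissions. For some contents of the other packets, the conditional success probability is at least $1-\epsilon$. Counting gives

$$(1-\epsilon)\,2^{\sum_{j\in J}\lfloor bB_j\rfloor}\le2^{\,b(\rho_r(a,d)+\epsilon|E|)}.$$

Taking logarithms, dividing by $b$ and letting $\epsilon\to0$ proves (2). For exact feasibility, the same count applies to symbols, with no error term. □

## Appendix B: Proof of Lemma 2

Set $x_i=0$ whenever $\alpha_i<a$. As in Appendix A, the symbols received by $d$ are then functions of the $\rho_r(a,d)$ symbols in a minimum cut. Hence $\operatorname{rank}H[a,d]\le\rho_r(a,d)$.

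An integral maximum flow consists of $\rho_r(a,d)$ paths with no unit transmission in common. Their first and last transmissions select a minor of $H[a,d]$ of that order. Set the relay coefficients to 1 along these paths and to 0 elsewhere. The minor becomes $\pm1$, so it is a nonzero polynomial in the coefficients.

Each entry of $H$ has degree at most $U$, so the minor has degree at most $U^2$. There are at most $U^2$ distinct nonempty submatrices $H[a,d]$. By the Schwartz–Zippel lemma, the product of their chosen minors vanishes with probability at most $U^4/q$. □

## Appendix C: Proof of Lemma 3

We allow three operations: scaling a row by a nonzero constant, adding a multiple of a row to a later row, and adding a multiple of a column to an earlier column. The first two multiply on the left by an invertible lower triangular matrix, and the third does so on the right. Each preserves the rank of every submatrix formed by some first rows and some last columns. Every $H[a,d]$ has this form.

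Process the rows from the top, skipping zero rows. In the current row, take the last nonzero entry as pivot and scale it to 1. Use its column to clear the earlier entries of the row. Then use the row to clear the entries below the pivot.

Each earlier pivot is already alone in its row and column. The new pivot therefore lies in a new column, which is zero above it, and the earlier rows are not changed. At the end only the pivots remain. □

## Appendix D: Proof of Lemma 4

By Hall's theorem, the symbols can be assigned to distinct pipes that fit them. Suppose such an assignment agrees with Algorithm 2 on all pipes before pipe $w$. We modify it so that it also agrees on $w$.

If the algorithm leaves $w$ empty, no remaining symbol fits $w$, so the assignment leaves it empty too. Otherwise, suppose the algorithm gives $w$ the symbol $s$, while the assignment puts $s$ in a later pipe $w'$. If the assignment leaves $w$ empty, move $s$ to $w$.

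If the assignment gives $w$ another symbol $s'$, then $s'$ has arrived by the entry instant of $w$, and hence by that of $w'$. By the rule of the algorithm, the deadline of $s'$ is at least that of $s$. So $w'$ fits $s'$, and we exchange $s$ and $s'$. Induction over the pipes completes the proof. □

## Appendix E: Real Sizes and Rates in Theorem 2

Let $r$ satisfy (4). For a positive integer $M$, put $B'_j=\lceil MB_j\rceil$ and $r'_e=\lceil Mr_e\rceil+n$.

If $B[a_j,d_j]=0$, then $B'[a_j,d_j]=0$. Otherwise $\rho_r(a_j,d_j)>0$, so every finite cut for this window contains a transmission. Its capacity under $r'$ is then at least

$$M\rho_r(a_j,d_j)+n\ \ge\ B'[a_j,d_j].$$

Thus $(B',r')$ satisfies (4). Apply the integer case over a large field of size $2^h$, and take $b=Mh$. Packet $P_j$ may then have $\lfloor bB_j\rfloor$ bits, while $e$ carries at most $b(r_e+(n+1)/M)$ bits. Letting $M\to\infty$ shows that $r$ is feasible. □

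## Appendix F: Proof of Theorem 3

**(a)** Take $B_1=B_2=1$ and two direct unit transmissions, one from $a_1$ to $d_2$ and one from $a_2$ to $d_1$. Condition (2) holds. Whenever decoding succeeds, the second transmission determines $P_1$. This determines the first transmission, and hence also $P_2$. One unit of rate would have to identify two units of data, which the count in Appendix A excludes.

**(b)** We use two published results. Li [19] proved that it is undecidable whether a given acyclic network, with unit edges, unit messages and given demands, has a zero-error code over some common alphabet of size at least 2. Dougherty and Zeger [20] construct, from any such network, a multiple-unicast network that is solvable over exactly the same alphabets.

Let $\mathcal N$ be an acyclic multiple-unicast network with $k$ sessions. Put $B_1=B_2=k$. For each session $i$, add nodes $A_i,C_i,F_i,G_i$ and the following unit transmissions.

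- At $a_1$, the source $S$ sends $x_i$ to $A_i$. At $a_2$, it sends $y_i$ to $C_i$.
- Node $C_i$ sends one symbol to $A_i$ and one to the $i$-th source of $\mathcal N$.
- Node $A_i$ sends $z_i$ to $F_i$.
- Node $F_i$ sends one symbol to $G_i$, and one to $D$ that arrives at $d_2$.
- The $i$-th sink of $\mathcal N$ sends $o_i$ to $G_i$.
- Node $G_i$ sends $x'_i$ to $D$, arriving at $d_1$.

All other instants, including those for the edges of $\mathcal N$, are placed in $(a_2,d_1)$ in topological order.

Suppose $\mathcal N$ is solvable over an alphabet of size $q$, which we identify with $\mathbb Z_q$. Send $x=P_1$ and $y=P_2$. Let $z_i=x_i+y_i$, use $\mathcal N$ to obtain $o_i=y_i$, and set $x'_i=z_i-o_i=x_i$. The destination obtains $P_1$ at $d_1$ and $P_2=z-x$ at $d_2$.

Conversely, take a zero-error code over an alphabet $\mathcal A$. We show in four steps that $o_i$ determines $y_i$.

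1. Every symbol is a function of $(x,y)$, so $(P_1,P_2)\mapsto(x,y)$ is a bijection of $\mathcal A^{2k}$. Since $x$ depends only on $P_1$, the map $P_1\mapsto x$ is a bijection of $\mathcal A^k$.

2. The decoder at $d_1$ maps $\mathcal A^k$ onto $\mathcal A^k$, so it is a bijection. Hence $x'$ is a bijective function of $x$ alone. By construction, $x'_i$ is also a function of $(x_i,y)$. As $(x,y)$ takes all values, $x'_i=h_i(x_i)$ for a permutation $h_i$.

3. Write $z_i=g_i(x_i,y_i)$. For fixed $x$, the vector $z$ determines $P_2$ and hence $y$. So $g_i$ is injective in $y_i$. For fixed $y$, the symbol $z_i$ determines $x'_i$ and hence $x_i$. So $g_i$ is bijective in $x_i$.

4. Let $y$ and $\tilde y$ produce the same $o_i$. Take any $x_i$, and choose $\tilde x_i$ with $g_i(\tilde x_i,\tilde y_i)=g_i(x_i,y_i)$. Node $G_i$ has the same inputs in both cases, so $\tilde x_i=x_i$ by Step 2. Step 3 then gives $\tilde y_i=y_i$.

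The $i$-th source of $\mathcal N$ receives only a function of $y_i$, and $y$ ranges over all of $\mathcal A^k$. The code therefore solves $\mathcal N$ with messages $y_1,\dots,y_k$. □

## Appendix G: Proof of Theorem 4

The new window of $P_j$ ends by $a_j+8\lambda_j<a_j+16\ell_j$. Let $r$ be feasible for the original windows. Write $r_e(t)$ for the rate of link $e$ at instant $t$, extended by zero outside the horizon, and put

$$\bar r_e(t)=\sup_{h\ge1}\frac1h\sum_{s=0}^{h-1}r_e(t-s).$$

The one-sided maximal theorem of Hardy and Littlewood [21] states that

$$\sum_t\bar r_e(t)^p\le\Big(\frac p{p-1}\Big)^p\sum_tr_e(t)^p.$$

By Theorem 2, it therefore suffices to show that $6\bar r$ satisfies (4) for the new windows.

Fix a new window $I=[x,x+4\lambda]$. A packet whose new window lies in $I$ has lifetime at most $\lambda$ and arrives after $x-4\lambda$. Divide these packets into three sets by arrival instant.

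Those arriving at or after $x$ have their original windows inside $I$. By Lemma 1, there is a flow in $I$ of their total size that uses rates at most $r\le\bar r$.

The others arrive in $[y,y+2\lambda)$, where $y=x-2\lambda$ or $y=x-4\lambda$. For each of these two sets, Lemma 1 gives a flow of its total size within $[y,y+3\lambda]$, using rates at most $r$. Delay this flow by an integer $s\in[x-y,\,x-y+\lambda]$. By time invariance, the result is a flow inside $I$. Average it over the $\lambda+1$ values of $s$.

The two ranges of $s$ are $[2\lambda,3\lambda]$ and $[4\lambda,5\lambda]$, which are disjoint. On link $e$ at instant $t$, the two averaged flows together use at most

$$\frac1{\lambda+1}\sum_{s=0}^{5\lambda}r_e(t-s)\le5\bar r_e(t).$$

The sum of the three flows has the required value and uses rates at most $6\bar r$. Taking the infimum over $r$ completes the proof. □
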